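# Unpenalized Gaussian KMM in Fixed Dimension: All-or-Nothing Weights and Logarithmic Conformal Coverage Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Mean Matching (KMM) corrects covariate shift by minimizing a kernel discrepancy over weights in $[0,B]$. It has been recommended for conformal calibration because its weights are thought to be stable. We determine what the exact minimizer does as the calibration size $n$ grows. Throughout, the kernel is Gaussian, there is no ridge penalty, the dimension $d$ and the cap $B$ are fixed, and the bandwidth stays in a compact subset of $(0,\infty)$.

For bounded covariates with a bounded source density, all but a vanishing fraction of the weights equal $0$ or $B$. The effective sample size is therefore asymptotically the smallest that the cap allows, and is about $n/B$ even without shift. For regular designs on a cube and a fixed bandwidth, adding one test point outside the cube changes the worst-case coverage error over $\beta$-Hölder score models from polynomially small to exactly order $(\log n)^{-\beta}$. With no other shift, a distant enough point and a labeling that depends on $n$, coverage tends to $(1-\alpha)/B$.

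Logarithmic error also occurs with no added point. Take standard Gaussian covariates in both samples, a correct logistic classifier, a fixed bandwidth and $B>2$. Then the root mean squared coverage error across levels is at least $c(\log n)^{-(d+1)/2}$, against $(6n)^{-1/2}$ for uniform weights.

## 1 Introduction

Conformal prediction calibrates prediction sets on held-out data, and its guarantee rests on exchangeability (Vovk et al., 2005). Under covariate shift the guarantee survives if calibration points are weighted by the density ratio (Tibshirani et al., 2019). That ratio is usually unknown. Existing analyses charge for the error of an estimated ratio (Lei and Candès, 2021; Wang and Goel, 2026; Pournaderi, 2026), add an outcome model (Yang et al., 2024), or use a finite group structure (Bhattacharyya and Barber, 2024).

Kernel Mean Matching (Huang et al., 2007) avoids ratio estimation. It chooses weights in $[0,B]$ that minimize the Maximum Mean Discrepancy (MMD) to the test sample. Laghuvarapu et al. (2026) build their method KMM-CP on these weights, with a Gaussian kernel and $B=30$. They bound its coverage error in terms of the MMD, an approximation error and the effective sample size (ESS). They argue that KMM preserves the ESS, and they compare methods by the proxy $\mathrm{MMD}+\mathrm{ESS}^{-1/2}$.

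This raises a question that the bound cannot answer: which weights does KMM actually choose? Yu and Szepesvári (2012) proved rates for the KMM estimate of a target mean, and these are only logarithmic when the kernel is very smooth and the regression function is not. Such upper bounds apply to any bounded weights with small MMD, so they might be very pessimistic for the minimizer. Optimized nonnegative weights can indeed beat the Monte Carlo rate in MMD (Liu and Lee, 2017; Li et al., 2024). When there is no shift, one would expect the minimizer to stay close to uniform weights.

We show that it does not. The Gaussian objective ranks moments by degree and penalizes low degrees far more than high ones. At the first degree that it cannot match, the minimizer pushes the weights to their bounds. If that degree is small, whole regions of the covariate space receive weight zero. A single unusual test point brings the degree down to order $\log n$, and Gaussian tails supply such points on their own.

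> **Main Contributions**
>
> 1. For bounded covariates with a bounded source density, Gaussian KMM weights are asymptotically $\{0,B\}$-valued, whatever the shift. The ESS is asymptotically minimal (Theorem 1).
> 2. For every regular design on a cube, one test point outside the cube forces the weights onto a nonrandom polynomial pattern of degree $O(\log n)$ (Theorem 2).
> 3. In that setting the worst-case marginal coverage error over $\beta$-Hölder score models has exact order $(\log n)^{-\beta}$. Without smoothness, KMM-CP can undercover by a constant on exchangeable data (Theorem 3 and Corollary 2).
> 4. A logarithmic lower bound holds for one fixed distribution with no shift, namely logistic regression with Gaussian covariates (Theorem 4).

## 2 Preliminaries

### 2.1 Kernel Mean Matching

The calibration covariates $x_1,\dots,x_n\in\mathbb R^d$ are i.i.d. from $P$, with empirical measure $P_n$. The test covariates have empirical measure $\nu$, and the target law is $Q$. We write $Pf=\int f\,dP$, $P_n(wf)=n^{-1}\sum_i w_if(x_i)$ and $\bar w=n^{-1}\sum_iw_i$.

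Let $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$, with reproducing kernel Hilbert space $\mathcal H$ and norm $\|\cdot\|$. KMM solves

$$
\min_w\ \|f_w\|^2\quad\text{subject to}\quad 0\le w_i\le B,\quad |\bar w-1|\le\epsilon,
\qquad f_w:=\int k(\cdot,x)\,d\nu(x)-\frac1n\sum_{i=1}^n w_ik(\cdot,x_i). \tag{1}
$$

Unless stated otherwise, $w$ is the exact minimizer. It is unique when the $x_i$ are distinct. We fix $d$ and $B>1$. The tolerance $\epsilon\ge0$ is nonrandom, may depend on $n$, and is bounded away from $1$.

We write $\Omega=[-\frac12,\frac12]^d$. Constants $c,C>0$ may depend on all fixed quantities but not on $n$, and bounds are asserted for large $n$.

### 2.2 KMM-Weighted Conformal Prediction

The law of $Y$ given $X$ is the same in both populations. For a fixed, possibly randomized, score $s$, put $g_t(x)=\mathbb P(s(x,Y)\le t\mid X=x)$ and $\tilde w_i=w_i/(n\bar w)$. Define

$$
\widehat F_w(t)=\sum_i\tilde w_i\mathbf 1\{s(x_i,Y_i)\le t\},\qquad F_w(t)=\sum_i\tilde w_ig_t(x_i),\qquad F_T(t)=Qg_t .
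$$

KMM-CP thresholds the score at $\hat q=\inf\{t:\widehat F_w(t)\ge1-\alpha\}$. Its coverage given the data is $\mathrm{cov}(\alpha)=F_T(\hat q)$, and its marginal coverage is $\mathbb E\,\mathrm{cov}(\alpha)$.

Every feasible weight vector satisfies

$$
\mathrm{ESS}:=1\Big/\sum_i\tilde w_i^2\ \ge\ n\bar w/B, \tag{2}
$$

with equality exactly when all weights lie in $\{0,B\}$.

Suppose the scores are almost surely distinct. The proof of Theorem 3 of Laghuvarapu et al. (2026) shows that, given the covariates, with probability at least $1-\delta$,

$$
\sup_t|\widehat F_w(t)-F_w(t)|+|\widehat F_w(\hat q)-(1-\alpha)|\le\Big(5+\sqrt{\tfrac12\log\tfrac1\delta}\Big)\mathrm{ESS}^{-1/2}.
$$

By (2), with probability at least $1-1/n$ the left side is $O(\sqrt{\log n/n})$, and so

$$
\mathrm{cov}(\alpha)-(1-\alpha)=F_T(\hat q)-F_w(\hat q)+O\big(\sqrt{\log n/n}\big). \tag{3}
$$

## 3 The Weights Chosen by Kernel Mean Matching

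### 3.1 Effective Sample Size

Bounded covariates can be rescaled into $\Omega$, so the first result covers any bounded support.

**Theorem 1 (All-or-nothing weights).** *Let $P$ have a bounded density on $\Omega$. Let the test covariates be any nonempty finite collection in $\Omega$ that is independent of the calibration sample. The bandwidth may be chosen from the data within a fixed compact subset of $(0,\infty)$. Then*

$$
\frac1n\#\{i:0<w_i<B\}=O_{\mathbb P}\big((\log n)^{-1/2}\big),
\qquad
\mathrm{ESS}=(1+o_{\mathbb P}(1))\,\frac{n\bar w}{B}.
$$

**Corollary 1 (KMM weights do not estimate the density ratio).** *Suppose in addition that the test covariates are $m\to\infty$ i.i.d. draws from $Q$, where $r=dQ/dP\le B$. Then, in probability,*

$$
\frac{\mathrm{ESS}}n\to\frac1B,\qquad \frac1n\sum_i\big(w_i-r(x_i)\big)^2\to P\big[r(B-r)\big].
$$

The true ratio would give $\mathrm{ESS}/n\to1/P(r^2)$. For KMM the limit does not depend on the shift. With $P=Q$ and $B=30$, KMM asymptotically discards 29 of every 30 calibration points. A generous cap is therefore costly, because the minimizer attains it on almost every point it keeps.

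### 3.2 The Effect of One Test Point

Discarding points would cost only a constant factor in variance if the retained points were finely mixed with the others. The next result shows that they need not be.

We call a design **regular** if the following hold.

- The bandwidth $\sigma$ is fixed.
- $P$ is supported on $\Omega$, with a density bounded above and away from zero.
- $dQ=r\,dP$, where $\kappa\le r\le B-\kappa$ for some $\kappa>0$.
- The test sample consists of $n$ i.i.d. draws from $Q$, independent of the calibration sample.

The case $Q=P$ is allowed. We now append one fixed point $z\notin\Omega$ to the test sample.

**Theorem 2 (One test point fixes a global pattern).** *Take any regular design and any $z\notin\Omega$. There are nonrandom polynomials $T_n$ of degree $O(\log n)$ such that the sets $S_n^\pm=\{x\in\Omega:\pm T_n(x)\ge1\}$ satisfy*

$$
\frac1n\sum_{x_i\in S_n^+}(B-w_i)+\frac1n\sum_{x_i\in S_n^-}w_i\le Cn^{-1/6}
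$$

*with probability at least $1-Cn^{-1/12}$. Moreover,*

$$
\liminf_n\operatorname{vol}(S_n^+\cup S_n^-)\ge\max\big\{c,\ 1-4d\,(2\|z\|_\infty)^{-1/24}\big\}.
$$

A point of mass $1/(n+1)$ thus dictates the weights on a constant fraction of the domain. When $z$ is far away, that fraction is close to one, although the kernel between $z$ and $\Omega$ is then tiny.

**Connection to moment problems.** Extremal solutions of Markov's moment problem are indicators of polynomial level sets (Krein and Nudelman, 1977), and this classical fact suggested our approach. Analyticity of the Gaussian kernel was used by Steinwart (2004) to count support vectors of regularized classifiers. Program (1) has no regularizer, and its residual typically tends to zero. The work here is to bound the degree of the pattern from the random sample and, in Theorem 2, to show that sampling noise does not move the pattern.

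## 4 Coverage of KMM-Based Conformal Prediction

### 4.1 The Exact Rate with One Outlying Point

For $\beta>0$, let $\mathcal M_\beta$ be the class of label laws and scores for which the score has a continuous distribution and $\sup_t\|g_t\|_{C^\beta(\Omega)}\le2$. Here $C^\beta$ is the Hölder space of order $\beta$.

**Theorem 3 (Sharp logarithmic coverage error).** *Fix $\alpha\in(0,1)$, $\beta>0$, a regular design and $z\notin\Omega$. With $z$ in the test sample,*

$$
\frac{c}{(\log n)^{\beta}}
\le\sup_{\mathcal M_\beta}\big[(1-\alpha)-\mathbb E\,\mathrm{cov}(\alpha)\big]
\le\sup_{\mathcal M_\beta}\mathbb E\big|\mathrm{cov}(\alpha)-(1-\alpha)\big|
\le\frac{C}{(\log n)^{\beta}} .
$$

*Without $z$, the second supremum is at most $Cn^{-c}$.*

Coverage is measured under $Q$, so the loss falls on the ordinary test points. Since the pattern is nonrandom, the loss does not average out over calibration samples.

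**Corollary 2 (Failure under exchangeability).** *Take a regular design with $Q=P$, fix $\alpha\in(0,1)$, and let $\|z\|_\infty$ be a sufficiently large constant.*

1. *There are deterministic binary labelings, depending on $n$, and a score with random tie-breaking such that, with $z$ in the test sample, $\mathrm{cov}(\alpha)\to(1-\alpha)/B$ in probability.*
2. *Suppose instead that $n$ calibration points and $n+1$ test points are all i.i.d. from $(1-\frac1n)P+\frac1n\delta_z$. With the same labelings, coverage under this law is $(1-\alpha)/B+o(1)$ with probability at least $e^{-2}-o(1)$.*

For $B=30$, part 1 turns nominal 90% coverage into 3%. In part 2 the data are exchangeable, yet the marginal coverage is eventually below 87%.

### 4.2 A Fixed Distribution with No Shift

The examples above use a planted point and labels that depend on $n$. Neither is needed for a logarithmic lower bound.

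Let $P=Q=N(0,I_d)$, with $n$ independent points in each sample. Let $Y\in\{-1,1\}$ satisfy $\mathbb P(Y=y\mid x)=\Lambda(y\,e_1\cdot x)$, where $\Lambda(a)=1/(1+e^{-a})$. Use the usual score of the true classifier, $s(x,y)=1-\Lambda(y\,e_1\cdot x)$. We measure calibration across all levels by

$$
\mathcal E=\int_0^1\big(\mathrm{cov}(\alpha)-(1-\alpha)\big)^2\,d\alpha .
$$

**Theorem 4 (Logistic regression with Gaussian covariates).** *For every fixed $d\ge1$, $\sigma>0$ and $B>2$, KMM-CP satisfies*

$$
\mathbb E\,\mathcal E\ge c\,(\log n)^{-(d+1)},
\qquad\text{although}\qquad
\|f_w\|+\mathrm{ESS}^{-1/2}=O_{\mathbb P}(n^{-1/2}).
$$

*Uniform weights give $\mathbb E\,\mathcal E=1/(6n)$.*

These results do not contradict the bound of Laghuvarapu et al. (2026). That bound also involves the uniform error of approximating $g_t$ from $\mathcal H$, and the norm of the approximant. In Theorem 3 the two cannot both be kept small. In Theorem 4 the functions $g_t$ have jumps, so the approximation error does not vanish at all. Our lower bounds show that these terms reflect real miscoverage, which the attained discrepancy and the ESS do not detect.

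## 5 Conclusion

In fixed dimension, and in the settings above, exact Gaussian KMM selects a subsample instead of approximating the density ratio. When the test sample contains an extreme point, the subsample follows a coarse geometric pattern, and conformal coverage can converge only logarithmically. This gives a reason to filter test points, as the selective method of Laghuvarapu et al. (2026) does: in Theorem 3, removing one point restores a polynomial rate for all the others.

The results have several limitations. They are asymptotic in fixed dimension, and their constants give no information at $d=64$ with a few thousand points. They do not cover shrinking bandwidths, other kernels, or the selective program itself. We do not know the optimal exponent in Theorem 4.

Finally, the results concern the exact unpenalized minimizer. Early stopping may change the picture, and a penalty does. If $\lambda P_n(w-1)^2$ is added to (1) and $P=Q$, comparison with $w\equiv1$ gives $P_n|w-1|=O_{\mathbb P}((n\lambda)^{-1/2})$ in the settings of Section 4.

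## References

- J. Beck and W. Chen. *Irregularities of Distribution.* Cambridge University Press, 1987.
- A. Bhattacharyya and R. F. Barber. Group-weighted conformal prediction. arXiv:2401.17452, 2024.
- Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*, 7, 1973.
- J. Huang, A. Smola, A. Gretton, K. Borgwardt and B. Schölkopf. Correcting sample selection bias by unlabeled data. *NIPS 19*, 2007.
- M. Krein and A. Nudelman. *The Markov Moment Problem and Extremal Problems.* AMS, 1977.
- S. Laghuvarapu, R. Deb and J. Sun. KMM-CP: Practical conformal prediction under covariate shift via selective kernel mean matching. arXiv:2603.26415, 2026.
- L. Lei and E. Candès. Conformal inference of counterfactuals and individual treatment effects. *JRSS B*, 2021.
- L. Li, R. Dwivedi and L. Mackey. Debiased distribution compression. arXiv:2404.12290, 2024.
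- Q. Liu and J. Lee. Black-box importance sampling. *AISTATS*, 2017.
- M. Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052, 2026.
- I. Steinwart. Sparseness of support vector machines: some asymptotically sharp bounds. *NIPS 16*, 2004.
- R. Tibshirani, R. F. Barber, E. Candès and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.
- V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.
- J. Wang and S. Goel. Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072, 2026.
- Y. Yang, A. Kuchibhotla and E. Tchetgen Tchetgen. Doubly robust calibration of prediction sets under covariate shift. *JRSS B*, 2024.
- Y. Yu and Cs. Szepesvári. Analysis of kernel mean matching under covariate shift. *ICML*, 2012.

---

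# Appendix

## A Proofs of Theoretical Results

### A.1 Tools

Write $\|T\|_\Omega=\sup_\Omega|T|$ and $\gamma(x)=e^{-|x|^2/2\sigma^2}$. Let $\mathcal T_J$ be the Chebyshev polynomial of degree $J$. All constants in this subsection are uniform for $\sigma$ in a compact subset of $(0,\infty)$.

**Polynomials.** For $T$ of degree at most $J$, the Chebyshev and Nikolskii inequalities give

$$
|T(x)|\le(4|x|)^J\|T\|_\Omega\quad(|x|\ge\tfrac12),\qquad \|T\|_\Omega\le CJ^{2d}\|T\|_{L^1(\Omega)}. \tag{4}
$$

For $F\subset\Omega$ of volume $\lambda>0$, Brudnyi and Ganzburg (1973) proved

$$
\|T\|_\Omega\le\mathcal T_J\!\Big(\frac{1+(1-\lambda)^{1/d}}{1-(1-\lambda)^{1/d}}\Big)\sup_F|T|\le\Big(\frac{4d}\lambda\Big)^J\sup_F|T|. \tag{5}
$$

Sets described by a bounded number of polynomial inequalities of degree at most $J$ have VC dimension $O(J^d)$. Over such sets $A$,

$$
\mathbb E\sup_A|P_n(A)-P(A)|\le C\sqrt{J^d/n}. \tag{6}
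$$

**The Gaussian space.** A $J$th directional derivative at a point is a functional on $\mathcal H$ of squared norm $(2J-1)!!\,\sigma^{-2J}\le2^JJ!\,\sigma^{-2J}$. Let $G=f+b$ with $f\in\mathcal H$ and $b\in\mathbb R$, and let $T$ be its Taylor polynomial at $0$ of degree $J-1$. Then

$$
|G(x)-T(x)|\le\|f\|\big(c_\sigma|x|/\sqrt J\big)^J,\qquad c_\sigma=\sqrt{2e}/\sigma. \tag{7}
$$

Expanding the kernel shows that $\|x^a\gamma\|=\sigma^{|a|}\sqrt{a!}$ for each multi-index $a$. The absolute coefficients of a polynomial $q$ of degree at most $D$ sum to at most $C^D\|q\|_\Omega$. Hence, for $D\ge1$,

$$
\|q\gamma\|\le(CD)^{D/2}\|q\|_\Omega. \tag{8}
$$

**Smoothing.** Fix a smooth even probability density $\chi$ supported in the unit ball, and put $\chi_h=h^{-d}\chi(\cdot/h)$. Suppose $|v|\le1$, $v$ vanishes off $\Omega$, and $v$ is piecewise constant with $O(J)$ pieces on every axis-parallel line. Shifting one coordinate at a time gives $\|v(\cdot-y)-v\|_{L^1}\le CJ|y|$. So for $h\le1$, the function $u=\chi_h*v$ satisfies

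$$
\|u-v\|_{L^1}\le CJh,\qquad \|u\|_{C^\beta}\le Ch^{-\beta}. \tag{9}
$$

**Lemma 1 (Duality).** *For $G=f+b$, define $\mathcal D(f,b)=\nu G-BP_nG_+-\epsilon|b|-\frac12\|f\|^2$. For every feasible $w$,*

$$
\tfrac12\|f_w\|^2-\mathcal D(f,b)=\tfrac12\|f_w-f\|^2+P_n\big(|G|\,|w-B\mathbf 1\{G>0\}|\big)+\big(\epsilon|b|-b(1-\bar w)\big), \tag{10}
$$

*and all three terms on the right are nonnegative. For the minimizer $w$ there is $b_w$ such that they all vanish at $(f_w,b_w)$. With $G_w=f_w+b_w$, we then have $w_i=B$ if $G_w(x_i)>0$, and $w_i=0$ if $G_w(x_i)<0$. Also, $|G_w|\ge\|f_w\|^2/3$ at some calibration or test point.*

*Proof.* Expand $\|f_w-f\|^2$ using $\langle f_w,f\rangle=\nu f-P_n(wf)$, and note that $BG_+-wG=|G|\,|w-B\mathbf 1\{G>0\}|$. This gives (10).

The constraints in (1) are linear, so Lagrange multipliers exist. Let $b_w$ be the signed multiplier of the mass constraint. The KKT conditions say exactly that the last two terms vanish.

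Finally, $\nu G_w-P_n(wG_w)=\|f_w\|^2+\epsilon|b_w|$, and the two measures have total mass $1+\bar w\le3$. ∎

**Lemma 2 (Polynomial form of the switching function).** *Let $G=f+b$ and $R\ge1$, and suppose $\sup_{|x|\le R}|G|\ge\|f\|^2/3>0$. Let $T$ be the Taylor polynomial of $G$ of degree $J-1$, and assume*

$$
\varrho:=\frac{12c_\sigma\sqrt d\,R}{\sqrt J\,\|f\|^{1/J}}\le1 .
$$

*Then $\|T\|_\Omega\ge(4R)^{-J}\|f\|^2/6$ and $\|G-T\|_\Omega\le\varrho^J\|T\|_\Omega$. In particular, $G$ and $T$ have the same nonzero sign on $\Omega\setminus Z$, where $Z=\{x\in\Omega:|T(x)|\le\varrho^J\|T\|_\Omega\}$ has volume at most $4d\varrho$.*

*Proof.* By (7), $|G-T|\le\|f\|^2(\varrho/12)^J\le\|f\|^2/6$ on the ball of radius $R$. So $|T|\ge\|f\|^2/6$ somewhere in that ball, and (4) gives the first claim.

On $\Omega$ we have $|x|\le\sqrt d/2$. Then (7) and the first claim give $\|G-T\|_\Omega/\|T\|_\Omega\le6(\varrho/6)^J\le\varrho^J$. The volume bound follows from (5). ∎

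**Lemma 3 (From discrepancy to Hölder functions).** *Suppose all covariates lie in a fixed cube $\Omega'\supset\Omega$. For $\varphi\in C^\beta(\Omega')$ and every integer $D\ge1$,*

$$
|\nu\varphi-P_n(w\varphi)|\le C\|\varphi\|_{C^\beta}\big(D^{-\beta}+(CD)^{D/2}\|f_w\|\big).
$$

*Proof.* By Jackson's theorem, some polynomial $q$ of degree at most $D$ approximates $\varphi/\gamma$ on $\Omega'$ within $CD^{-\beta}\|\varphi\|_{C^\beta}$. Replace $\varphi$ by $q\gamma$, bound the resulting difference by $\|q\gamma\|\,\|f_w\|$, and apply (8). ∎

### A.2 Proof of Theorem 1

Condition on the test covariates. We bound $\|f_w\|$ from below by finding a place with much test mass and little calibration mass.

**1. Localized polynomials.** Let $K$ be an odd integer with $K^d\sim An/\log n$, where the constant $A$ is chosen in item 2. Divide $\Omega$ into $K^d$ equal cubes. For a cube $I$ with center $a$, define

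$$
q_I(x)=\prod_{j=1}^d\Big(\frac{\mathcal T_K(x^{(j)}-a^{(j)})}{K(x^{(j)}-a^{(j)})}\Big)^2 .
$$

Since $K$ is odd, this is a polynomial of degree below $2dK$, and $|\mathcal T_K(t)|=|\sin(K\arcsin t)|$ on $[-1,1]$. A factor with argument $t$ is thus at most $\min\{1,(Kt)^{-2}\}$, and it is at least $4/\pi^2$ when $|t|\le1/K$. Therefore, on $\Omega$,

$$
0\le q_I\le1,\qquad q_I\ge(4/\pi^2)^d\ \text{ on } I,\qquad \sum_Iq_I\le C,\qquad Pq_I^{3/4}\le C_1K^{-d}.
$$

Call $I$ *heavy* if $\nu(I)\ge K^{-d}/2$. Heavy cubes carry at least half of the mass of $\nu$. Let $N$ be their number.

**2. For any fixed $\theta>0$, with probability tending to one, some heavy cube has $P_nq_I\le\theta\nu(I)$.**

Suppose $N\le n^{3/4}$. Then some heavy cube has $\nu(I)\ge n^{-3/4}/2$. Since $Pq_I=O(\log n/n)$, Markov's inequality proves the claim.

Suppose $N>n^{3/4}$. Choose a constant $t$ with $2C_1t^{-1/4}\le\theta/4$, and put

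$$
W=\frac1N\sum_{I\text{ heavy}}\exp(-tnP_nq_I).
$$

The inequality $1-e^{-y}\le y^{3/4}$ gives

$$
\mathbb EW\ge(1-C_1t^{3/4}K^{-d})^n\ge W_0:=\exp(-2C_1t^{3/4}nK^{-d}).
$$

Choose $A$ so large that $W_0\ge n^{-1/8}$. Changing one calibration point changes $W$ by at most $Ct/N$. The Efron–Stein inequality gives $\operatorname{Var}W\le Cn^{-1/2}$, so $W\ge W_0/2$ with probability $1-O(n^{-1/4})$. On that event some heavy cube satisfies

$$
P_nq_I\le\frac{\log(2/W_0)}{tn}\le\frac\theta4K^{-d}+\frac{\log2}{tn}\le\frac\theta2K^{-d}\le\theta\nu(I).
$$

**3. Lower bound on the discrepancy.** On $\Omega$ we have $c\le\gamma\le1$ for all admissible bandwidths. For $\theta$ small enough, the cube from item 2 gives

$$
\langle f_w,q_I\gamma\rangle\ge c\,\nu(I)-B\theta\nu(I)\ge cK^{-d}/4 .
$$

By (8), $\|f_w\|\ge K^{-(d+o(1))K}$, simultaneously for all admissible bandwidths.

**4. Counting interior weights.** By Lemma 1 we may apply Lemma 2 to $G_w$, with $R=\sqrt d$ and $J=4dK$. Item 3 gives $\varrho\le K^{-1/4+o(1)}$.

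If $0<w_i<B$, then $G_w(x_i)=0$, so $x_i\in Z$. By (6),

$$
P_n(Z)\le C\varrho+O_{\mathbb P}\big(\sqrt{J^d/n}\big)=O_{\mathbb P}\big((\log n)^{-1/2}\big).
$$

It follows that $P_nw^2=B\bar w-P_n(w(B-w))=B\bar w-o_{\mathbb P}(1)$. Since $\mathrm{ESS}=n\bar w^2/P_nw^2$ and $\bar w\ge1-\epsilon$, the theorem follows. ∎

### A.3 Proof of Corollary 1

The weights $r(x_i)$ have mean $1+o_{\mathbb P}(1)$. Moving them a fraction $o_{\mathbb P}(1)$ of the way toward $0$ or toward $B$ makes their mean exactly one. The resulting weighted measure and $\nu$ both converge weakly to $Q$. The unit balls of $\mathcal H$ are uniformly bounded and Lipschitz over admissible bandwidths, so optimality gives $\|f_w\|\to0$ in probability.

Lemma 3 now gives $P_n(w\varphi)\to Q\varphi$ for Lipschitz $\varphi$. Because $w_i\le B$ and $r\le B$, approximation in $L^1(P)$ extends this to bounded measurable $\varphi$.

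Taking $\varphi=1$ and $\varphi=r$ gives $\bar w\to1$ and $P_n(wr)\to P(r^2)$. Theorem 1 gives $P_nw^2\to B$. Hence $\mathrm{ESS}/n\to1/B$ and $P_n(w-r)^2\to B-P(r^2)=P[r(B-r)]$. ∎

### A.4 Proof of Theorem 2

Write $\nu=(1-\mu)Q_n+\mu\delta_z$, where $\mu=1/(n+1)$ and $Q_n$ is the empirical measure of the ordinary test points. Define

$$
\widehat\Phi(G)=BP_nG_+-(1-\mu)Q_nG,\qquad \Phi(G)=BPG_+-(1-\mu)QG .
$$

Then $\mathcal D(f,b)=\mu G(z)-\widehat\Phi(G)-\epsilon|b|-\frac12\|f\|^2$. Since

$$
\Phi(G)=P\big[(B-(1-\mu)r)G_++(1-\mu)rG_-\big],
$$

regularity gives $c\|G\|_{L^1(\Omega)}\le\Phi(G)\le B\|G\|_\Omega$.

**1. Sampling error is multiplicative.** Put $J_0=\lfloor n^{1/(30d)}\rfloor$ and $\eta=n^{-1/3}$. Polynomials of degree below $J_0$ form a space of dimension at most $J_0^d$. By symmetrization and contraction, the expected supremum of $|\widehat\Phi-\Phi|$ over its unit ball for $\|\cdot\|_\Omega$ is at most $C\sqrt{J_0^d/n}$.

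By (4) and homogeneity, the expected supremum of $|\widehat\Phi-\Phi|/\Phi$ is at most $CJ_0^{5d/2}n^{-1/2}\le Cn^{-5/12}$. So there is an event $E$, of probability at least $1-Cn^{-1/12}$, on which

$$
|\widehat\Phi(T)-\Phi(T)|\le\eta\,\Phi(T)\qquad\text{whenever }\deg T<J_0. \tag{11}
$$

By (7), on $E$ every $G=f+b$ satisfies

$$
|\widehat\Phi(G)-\Phi(G)|\le\eta\,\Phi(G)+e^{-J_0}\|f\|. \tag{12}
$$

**2. A nonrandom dual problem.** Define

$$
L(f,b)=\mu G(z)-(1-\eta)\Phi(G)-\epsilon|b|,\qquad \mathcal D^*(f,b)=L(f,b)-\tfrac12\|f\|^2 .
$$

The function $\mathcal D^*$ is continuous and concave. It tends to $-\infty$ as $\|f\|+|b|\to\infty$, because $\Phi(G)\ge c(|b|-\|f\|)$ and $\mu$ is small. Fix a maximizer $(f^*,b^*)$, and put $G^*=f^*+b^*$.

Since $L$ is positively homogeneous, optimizing along the ray through the maximizer gives $L(f^*,b^*)=\|f^*\|^2$ and $\max\mathcal D^*=\frac12\|f^*\|^2$. In particular, $G^*(z)\ge\|f^*\|^2$.

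**3. The maximizer is not too small.** Let $\zeta=2\|z\|_\infty>1$ and $K=\lceil2\log n/\log\zeta\rceil$. Choose a coordinate $j$ with $|z^{(j)}|=\|z\|_\infty$, and put $f_0(x)=(x^{(j)}/z^{(j)})^K\gamma(x)$.

On $\Omega$ we have $|f_0|\le n^{-2}$, so $L(f_0,0)\ge\mu\gamma(z)-Bn^{-2}\ge c/n$. Also $\|f_0\|\le(CK)^{K/2}$. Optimizing $\mathcal D^*$ along the ray through $(f_0,0)$ gives

$$
\|f^*\|\ge L(f_0,0)/\|f_0\|\ge K^{-K/2-o(K)}.
$$

**4. The pattern.** Apply Lemma 2 to $G^*$, with $R=\max\{1,|z|\}$ and $J=2K$. Then $\varrho\le K^{-1/4+o(1)}$, so $\varrho^J\le1/n$. Let $T$ be the Taylor polynomial and put $M=\|T\|_\Omega$. We obtain

$$
\|G^*-T\|_\Omega\le M/n,\qquad M\ge(4R)^{-J}\|f^*\|^2/6 .
$$

Define $T_n=n^{1/6}T/M$. On $S_n^\pm$ we then have $\pm G^*\ge n^{-1/6}M/2$.

**5. The empirical weights follow the pattern.** Work on $E$. Comparison with uniform weights gives $\|f_w\|\le2$. By Lemma 1 and (12),

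$$
\tfrac12\|f_w\|^2=\mathcal D(f_w,b_w)\le\max\mathcal D^*+2e^{-J_0},
$$

$$
\mathcal D(f^*,b^*)\ge\max\mathcal D^*-2\eta\Phi(G^*)-e^{-J_0}\|f^*\| .
$$

Here $\Phi(G^*)\le2BM$. Since $J_0$ is a power of $n$ and $K=O(\log n)$, items 3 and 4 give $e^{-J_0}(2+\|f^*\|)\le\eta M$. Subtract the two displays and use (10):

$$
P_n\big(|G^*|\,|w-B\mathbf 1\{G^*>0\}|\big)\le C\eta M .
$$

Restricting this average to $S_n^+\cup S_n^-$ and dividing by $n^{-1/6}M/2$ proves the bound on the weights.

**6. Volume.** On $F=\Omega\setminus(S_n^+\cup S_n^-)$ we have $|T|\le n^{-1/6}M$. The second inequality in (5) gives $\operatorname{vol}F\le4d\,n^{-1/(6J)}$, and the right side tends to $4d\,\zeta^{-1/24}$.

Suppose $\operatorname{vol}F\to1$ along a subsequence. The first inequality in (5), together with $\mathcal T_J(y)\le(y+\sqrt{y^2-1})^J$, would give $n^{1/6}\le(1+o(1))^J$. This is impossible because $J=O(\log n)$. ∎

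### A.5 Proof of Theorem 3

We keep the notation of Section A.4. Every exceptional event below has polynomially small probability, so the bounds also hold in expectation.

**1. The attained discrepancy.** Work on $E$. Let $T$ be the Taylor polynomial of $G_w$ of degree $J'-1$, where $J'\le J_0$. Lemma 1 and (7) give

$$
\|f_w\|^2\le\mu G_w(z)-\widehat\Phi(G_w)\le\mu T(z)-\widehat\Phi(T)+\|f_w\|(C/J')^{J'/2}.
$$

By (4) and (11), $\widehat\Phi(T)\ge c(J')^{-2d}\|T\|_\Omega$ and $\mu T(z)\le n^{-1}(4|z|)^{J'}\|T\|_\Omega$. For $J'=\lfloor c\log n\rfloor$ with $c$ small, it follows that $\mu T(z)\le\widehat\Phi(T)$. Hence

$$
\|f_w\|\le(C/J')^{J'/2}.
$$

If $z$ is absent, the same argument applies with $\mu=0$ and $J'=J_0$.

**2. Upper bounds.** Extend each $g_t$, with bounded Hölder norm, to a cube containing $\Omega$ and $z$. Apply Lemma 3 with $D=\lfloor J'/2\rfloor$ to $g_t$ and to the constant $1$. This gives

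$$
|\bar w-1|+\sup_t|F_w(t)-Q_ng_t|\le C(J')^{-\beta}+C/n .
$$

The function $t\mapsto Q_ng_t$ is the conditional expectation of an empirical CDF of $n$ target scores. The Dvoretzky–Kiefer–Wolfowitz and Jensen inequalities give $\mathbb E\sup_t|Q_ng_t-F_T(t)|\le Cn^{-1/2}$. Together with (3), this proves both upper bounds. It also shows that $\bar w=1+o(1)$ on $E$.

**3. A smooth function aligned with the pattern.** Put $v=\mathbf 1_{S_n^+}-\mathbf 1_{S_n^-}$. The sets are nonrandom, so Theorem 2 and Hoeffding's inequality give

$$
P_n(wv)-Qv=\int_{S_n^+}(B-r)\,dP+\int_{S_n^-}r\,dP+o(1)\ge\kappa P(S_n^+\cup S_n^-)+o(1)\ge2c_0
$$

for a constant $c_0>0$. Let $u=\chi_h*v$, with $h=\delta/\log n$ and $\delta$ a small constant. By (9), Hoeffding's inequality and $\bar w=1+o(1)$,

$$
\Delta:=\sum_i\tilde w_iu(x_i)-Qu\ge c_0 .
$$

**4. Lower bound.** Let $Y\in\{0,1\}$ with $\mathbb P(Y=0\mid x)=p(x)$. Use the score $(Y+U)/2$, where $U$ is an independent uniform tie-breaker on $[0,1]$. For $t\in[0,1]$,

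$$
g_t(x)=t+(2p(x)-1)\min\{t,1-t\}. \tag{13}
$$

Take $2p-1=c_1h^\beta u$. By (9), this model lies in $\mathcal M_\beta$ when $c_1$ is small. It satisfies

$$
F_w(t)-F_T(t)=c_1h^\beta\Delta\min\{t,1-t\}.
$$

Also $\widehat F_w(t)=t+o(1)$ uniformly on $[0,1]$, so $\hat q=1-\alpha+o(1)$. By (3), $\mathrm{cov}(\alpha)\le1-\alpha-c(\log n)^{-\beta}$. ∎

### A.6 Proof of Corollary 2

Use (13) with $p=\mathbf 1_{S_n^+}$, and put $a=\sum_{x_i\in S_n^+}\tilde w_i$. By Theorem 2, we can take $z$ so far away that $BP(\Omega\setminus(S_n^+\cup S_n^-))\le\alpha/2$ for large $n$. Theorem 2 and $\bar w\to1$ then give

$$
a\ge1-\alpha/2-o_{\mathbb P}(1),\qquad a=BP(S_n^+)+o_{\mathbb P}(1).
$$

For $0\le t\le1/2$ we have $F_w(t)=2ta$ and $F_T(t)=2tP(S_n^+)$. Thus $\hat q=(1-\alpha)/(2a)+o_{\mathbb P}(1)$, which is below $1/2$ with probability tending to one. Hence

$$
\mathrm{cov}(\alpha)=(1-\alpha)P(S_n^+)/a+o_{\mathbb P}(1)\to(1-\alpha)/B .
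$$

For part 2, consider the event that no calibration point and exactly one test point equals $z$. Its probability tends to $e^{-2}$. Given this event, the data have the law of part 1. The atom at $z$, labeled arbitrarily, changes the coverage by at most $1/n$. ∎

### A.7 Proof of Theorem 4

Let $\xi=\sum_i\tilde w_i\delta_{x_i}-P$. Comparison with uniform weights gives $\|f_w\|=O_{\mathbb P}(n^{-1/2})$, and (2) bounds the ESS.

The measures $n^{-1}\sum_iw_i\delta_{x_i}$ are dominated by $BP_n$, so they are tight. The Gaussian kernel embedding determines a finite measure, so they converge weakly to $P$ in probability. Therefore $\bar w\to1$, and the dual bounded-Lipschitz norm $\|\xi\|_{BL}$ tends to zero in probability.

**1. With probability bounded away from zero, $\|f_w\|\ge n^{-A}$, where $A=1+4\sigma^2$.**

Define $\rho$ by $\mathbb P(e_1\cdot X>\rho)=1/n$, and write $x=(\rho+y,x_\perp)$. The function $f_0=k(\cdot,(1+2\sigma^2)\rho e_1)$ has norm one, and

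$$
f_0(x)=a_n\exp\Big(2\rho y-\frac{y^2+|x_\perp|^2}{2\sigma^2}\Big),\qquad a_n=e^{-2\sigma^2\rho^2}\ge n^{-4\sigma^2}.
$$

With $\phi$ the standard normal density,

$$
P(f_0\mathbf 1\{y\le0\})\le a_n\int_0^\infty e^{-2\rho t}\phi(\rho-t)\,dt\le a_n\phi(\rho)/\rho\le2a_n/n .
$$

So, with probability at least $e^{-1}-\frac18-o(1)$, no calibration point has $y>0$ and $\sum_if_0(x_i)\le16a_n$.

Fix a constant $\ell$ with $e^{2\ell-1/\sigma^2}\ge17B$. The region $\{\ell\le\rho y\le\ell+1,\ |x_\perp|\le1\}$ has probability of order $1/n$, and $f_0\ge17Ba_n$ on it. Independently of the calibration sample, some test point falls there with probability bounded away from zero. When both events occur,

$$
\|f_w\|\ge\nu f_0-P_n(wf_0)\ge Ba_n/n\ge n^{-A}.
$$

We intersect this event with the event that all covariates have norm at most $R=2\sqrt{\log n}$, whose probability tends to one.

**2. A smooth even function on which $\xi$ is large.** On this event, apply Lemma 2 to $G_w$ with $J=\lceil A'\log n\rceil$. Then $\varrho\le Ce^{A/A'}/\sqrt{A'}$, which is as small as we wish for a large constant $A'$.

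Put $S=\Omega\cap\{T>0\}$, $S'=S\cup(-S)$ and $v=\mathbf 1_{S'}-\mathbf 1_{\Omega\setminus S'}$. For $x_i\in\Omega\setminus Z$ we have $w_i=B\mathbf 1_S(x_i)$. By symmetry, $P(S)\ge P(S')/2$. Thus (6) gives

$$
\begin{aligned}
\xi v&\ge BP(S)-P(S')+P(\Omega\setminus S')-C\varrho-o_{\mathbb P}(1)\\
&\ge\min\{1,\tfrac B2-1\}P(\Omega)-C\varrho-o_{\mathbb P}(1).
\end{aligned}
$$

Let $u=\chi_h*v$ with $h=\delta/J$. Both $v$ and $u$ are even. The bound (6) also covers the sets $\{v(\cdot-y)\ne v\}$, uniformly in $y$. The translation estimate preceding (9) therefore gives $(P_n+P)|u-v|\le C\delta+o_{\mathbb P}(1)$.

Choose $A'$ large and $\delta$ small. Since $B>2$, there is a constant $c_0>0$ such that

$$
\xi u\ge c_0\quad\text{with probability bounded away from zero.} \tag{14}
$$

**3. Decomposition into ridge functions.** We average over directions, as in the Fourier method of discrepancy theory (Beck and Chen, 1987). Let $d\theta$ be the uniform probability on the unit sphere. Fourier inversion in polar coordinates gives

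$$
u(x)=\int\varphi_\theta(\theta\cdot x)\,d\theta,\qquad
\varphi_\theta(t)=c_d\int_{\mathbb R}|\lambda|^{d-1}\hat u(\lambda\theta)e^{i\lambda t}\,d\lambda .
$$

Each $\varphi_\theta$ is real and even. Since $\hat u(\omega)=\hat\chi(h\omega)\hat v(\omega)$ and $\|v\|_{L^2}\le1$, Plancherel's theorem gives

$$
\iint\big(\varphi_\theta^2+(\varphi_\theta')^2\big)\,dt\,d\theta
\le C\int|\omega|^{d-1}(1+|\omega|^2)|\hat u(\omega)|^2\,d\omega\le Ch^{-(d+1)}. \tag{15}
$$

The projection of $u$ onto direction $\theta$ has Fourier transform $\lambda\mapsto\hat u(\lambda\theta)$. It has $L^1$ norm at most one and is supported in $[-R_0,R_0]$, where $R_0=1+\sqrt d/2$. Away from the origin, the inverse Fourier transform of $|\lambda|^{d-1}$ is a constant multiple of $|t|^{-d}$. Hence $|\varphi_\theta(t)|+|\varphi_\theta'(t)|\le C$ for $|t|\ge R_0+1$.

Fix a smooth, even, compactly supported cutoff $\tau$ that equals one on $[-R_0-1,R_0+1]$. The functions $(1-\tau)\varphi_\theta$ are uniformly bounded and Lipschitz. So

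$$
\xi u\le\int\xi\big[(\tau\varphi_\theta)(\theta\cdot x)\big]\,d\theta+C\|\xi\|_{BL}. \tag{16}
$$

**4. Ridge functions are controlled by score distributions.** Consider the logistic model with $\theta$ in place of $e_1$. Its score is an increasing function of $V=-Y\,\theta\cdot X$, so we may use $V$ as the score. Its target CDF $F_T$ has density $2\Lambda(-t)\phi(t)$, which does not depend on $\theta$. Let $\Delta_\theta=F_w-F_T$ in this model.

Put $\psi_\theta(t)=(\tau\varphi_\theta)(t)/(2\Lambda(-t))$. Since $\tau\varphi_\theta$ is even,

$$
\mathbb E[\psi_\theta(V)\mid X=x]=(\tau\varphi_\theta)(\theta\cdot x).
$$

The integrand in (16) therefore equals $\int\psi_\theta\,d\Delta_\theta=-\int\psi_\theta'\Delta_\theta\,dt$. The density of $F_T$ is bounded below on the support of $\tau$. By Cauchy–Schwarz and (15),

$$
\xi u\le Ch^{-(d+1)/2}\Big(\iint\Delta_\theta^2\,dF_T\,d\theta\Big)^{1/2}+o_{\mathbb P}(1).
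$$

Together with (14), this gives $\mathbb E\iint\Delta_\theta^2\,dF_T\,d\theta\ge ch^{d+1}$.

A common rotation of all covariates preserves their law and leaves the weights unchanged. The law of $\Delta_\theta$ thus does not depend on $\theta$, and

$$
\mathbb E\int\Delta_{e_1}^2\,dF_T\ge c(\log n)^{-(d+1)}. \tag{17}
$$

**5. From score distributions to coverage.** Every CDF $H$ on $[0,1]$ satisfies

$$
\int_0^1(H^{-1}(a)-a)^2\,da=\int_0^1(H(a)-a)^2\,da .
$$

For continuous strictly increasing $H$, this follows by substitution and the identity $\int(H-\mathrm{id})^2\,d(H-\mathrm{id})=0$. The general case follows by approximation.

Take $H=\widehat F_w\circ F_T^{-1}$, so that $\mathrm{cov}(\alpha)=H^{-1}(1-\alpha)$. Then $\mathcal E=\int(\widehat F_w-F_T)^2\,dF_T$. Given the covariates, $\widehat F_w$ has mean $F_w$. Jensen's inequality and (17) now prove the lower bound.

For uniform weights the same identity gives $\mathbb E\,\mathcal E=n^{-1}\int_0^1a(1-a)\,da=1/(6n)$. ∎
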